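# Correlated Bandit Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

Two agents who experiment with correlated risky projects can learn from each other, and one may ask whether this prospect keeps them going at beliefs at which a lone agent would stop. This is the *encouragement effect* of Bolton and Harris [2]. Salomon, Rosenberg and Vieille [8] answer the question for the exponential bandits of Keller, Rady and Cripps [4], with two symmetric players and irreversible exit. Their main result consists of four theorems, one for each sign of the correlation and each information scenario. When events from the opponent are bad news, planned exits take place at the one-player cutoff. When they are good news, planned exits take place below it, except in one equilibrium.

This note proves all four theorems, under the assumption, implicit in [8], that the prior exceeds the cutoff. One clause of Theorem 3 holds for outcomes only, as explained after its statement. The proof starts from a formula that makes payoffs linear in unconditional probabilities. With observed payoffs, the formula exhibits a dominant strategy, and the equilibria are the equality cases of one inequality. With observed actions, both signs of the correlation lead to a pair of linear differential equations of the same form. The only outside result used is the existence and uniqueness theorem for Lipschitz differential equations.

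The theorems are stated without proof in [8]. The full-length treatment is Rosenberg, Salomon and Vieille [7], and I know of no other. I have seen only its abstract, so I cannot make a step-by-step comparison, and some steps may coincide. Three ideas below are borrowed. Randomizing so as to hold the opponent at the one-player cutoff appears in Murto and Välimäki [6]. The exclusion of atoms and gaps in Theorem 4 is the usual argument for wars of attrition (e.g. Hendricks, Weiss and Wilson [3]). Determining the initial atoms from a common terminal date is familiar from Kreps and Wilson [5] and Abreu and Gul [1].

## 1 The model

### 1.1 The setup

Two players act in continuous time and discount at rate $r>0$. Player $i$ starts on a risky arm of unknown type $R_i\in\{G,B\}$. At a date $\theta_i$ of his choice he drops out for good and takes a safe arm of present value $s$. A good arm starts paying a flow of present value $\gamma$ at an exponential time $\tau_i$ of parameter $\lambda$. A bad arm never pays, and then $\tau_i=+\infty$. Given the types, the arms are independent.

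The prior gives probability $a$ to $(G,G)$, $b$ to each of $(G,B)$ and $(B,G)$, and $c$ to $(B,B)$. Put
$$p=a+b,\qquad \rho=a-p^2=ac-b^2,\qquad p_*=\frac{rs}{\lambda(\gamma-s)}.$$
Throughout, $\rho\neq0$, $0<s<\gamma\lambda/(r+\lambda)$ and $p>p_*$.¹

Each player sees his own payoffs and the opponent's exit. In the *Observed Payoffs* (OP) scenario he also sees the opponent's payoffs. In the *Observed Actions* (OA) scenario he does not.

¹ If $p<p_*$, the date $T_*$ below is undefined. If $p=p_*$, immediate exit by both players is an OA equilibrium, and Theorems 2 and 4 fail.

### 1.2 Strategies

Let $\mathcal P$ be the problem of a player who sees only his own arm. Let $\tilde{\mathcal P}$ be that of a player who also sees the payoffs of an opponent who never drops out.

Strategies are those of [8]. A player whose arm has paid keeps it. After an *event* from the opponent (an exit or, under OP, a first payoff), a player updates his belief and acts optimally in $\mathcal P$. A pure strategy is a *planned date* $t\in[0,+\infty]$, at which he drops out if nothing has happened strictly before $t$. Call this a *planned exit*. A mixed strategy is a distribution on $[0,+\infty]$, and equilibrium means Nash equilibrium.

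## 2 Results

Define $T_*$, $T_\phi$ and, when $\rho>0$, $T_\psi$ as the dates $t$ at which
$$\mathbf P(R_i=G\mid\tau_i\ge t),\qquad \mathbf P(R_i=G\mid\tau_i\ge t,\tau_j\ge t),\qquad \mathbf P(R_i=G\mid\tau_i\ge t,R_j=G)$$
respectively reach $p_*$. A date is $+\infty$ if $p_*$ is never reached. Assertions about beliefs and densities concern finite dates. Let $T_{**}$ be the optimal planned date in $\tilde{\mathcal P}$, which is shown below to be unique.

### 2.1 Negative informational shocks

The opponent's payoff is bad news when $\rho<0$, and his exit under OA is bad news when $\rho>0$.

**Theorem 1 (OP scenario, $\rho<0$)** *A profile is an equilibrium if and only if one player plays $T_\phi$ and the other plays a distribution carried by $[T_\phi,+\infty]$. Thus $(T_\phi,T_\phi)$ is the only symmetric equilibrium.*

**Theorem 2 (OA scenario, $\rho>0$)** *Exactly one symmetric equilibrium $(\sigma_*,\sigma_*)$ exists. The support of $\sigma_*$ is $[T_*,T_\psi]$. On this interval $\sigma_*$ has a continuous positive density, and $\mathbf P(R_i=G\mid\theta_j\ge t,\tau_i\ge t)=p_*$.*

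### 2.2 Positive informational shocks

With the opposite signs of $\rho$, the same events are good news.

**Theorem 3 (OP scenario, $\rho>0$)** *Here $T_\phi<T_{**}<+\infty$. A profile is an equilibrium if and only if either it is $(T,T)$ with $T\in[T_\phi,T_{**}]$, or one player plays $T_{**}$ and the other plays a distribution carried by $[T_{**},+\infty]$.*

This is the list given in [8], and it shows that symmetric equilibria are pure. The further clause in [8] that pure equilibria are symmetric must be read in terms of outcomes. Indeed, the list contains $(T_{**},T)$ for $T>T_{**}$, where the second player drops out as soon as the first does.

**Theorem 4 (OA scenario, $\rho<0$)** *The game has exactly one equilibrium. In it both players use the same non-atomic distribution, whose support is $[T_*,\hat T]$ for some $\hat T\in(T_*,T_\phi)$.*

The conclusion on the encouragement effect covers asymmetric equilibria as well.

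**Corollary** *With negative shocks, in every equilibrium, the belief at a planned exit is almost surely $p_*$. With positive shocks it is almost surely strictly below $p_*$, in every equilibrium except $(T_\phi,T_\phi)$ under OP.*

## 3 Proofs

### 3.1 A formula for payoffs

Put $\kappa=(1-p_*)/p_*$, so that $rs\kappa=\lambda\gamma-(r+\lambda)s$, and let
$$\xi(w)=\kappa e^{-\lambda w}\mathbf 1_{R_i=G}-\mathbf 1_{R_i=B}.$$
Let $\vartheta$ be the date at which player $i$ would drop out if his arm never paid. Given the types, $\vartheta$ is independent of $\tau_i$. Given the types and $\vartheta$, his expected payoff is therefore $se^{-r\vartheta}$ if $R_i=B$, and $\gamma\int_0^\vartheta\lambda e^{-(r+\lambda)w}dw+se^{-(r+\lambda)\vartheta}$ if $R_i=G$. Both expressions equal $s+rs\int_0^\vartheta e^{-rw}\xi(w)\,dw$. So he maximizes the *gain*
$$\int_0^\infty e^{-rw}\,\mathbf E[\xi(w);\,\vartheta>w]\,dw. \tag{1}$$

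If $H$ is a set of outcomes determined by $R_j$, $\tau_j$ and $j$'s planned date, then
$$\mathbf E[\xi(w);H]=\mathbf P(H,\tau_i\ge w)\left(\frac{\mathbf P(R_i=G\mid H,\tau_i\ge w)}{p_*}-1\right). \tag{2}$$
This quantity has the sign of the belief minus $p_*$. It is also nonincreasing in $w$, because $\xi$ is. A player who has learned $H$ and acts optimally in $\mathcal P$ thus collects exactly its positive part from then on.

Three instances are needed:
$$\begin{aligned}
m(w)&=\mathbf E[\xi(w)]=\kappa pe^{-\lambda w}-(1-p),\\
h(w)&=\mathbf E[\xi(w);R_j=G]=\kappa ae^{-\lambda w}-b,\\
k(u,w)&=\mathbf E[\xi(w);\tau_j\ge u]=m(w)-(1-e^{-\lambda u})h(w).
\end{aligned}$$
One has $m'<0$, and $m$ vanishes at $T_*\in(0,+\infty)$. Put $f(u)=k(u,u)$. Then
$$e^{\lambda u}f(u)=\kappa ae^{-\lambda u}+(\kappa-1)b-ce^{\lambda u}$$
is positive at $0$, and is strictly decreasing unless $a=c=0$, when it is constant. So $f$ is positive before $T_\phi$ and negative after.

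Let $\delta=1-e^{-\lambda T_*}>0$. Substitution gives $h(T_*)=\rho/p$ and $f(T_*)=-\delta\rho/p$. Hence:

- If $\rho>0$, then $T_\phi<T_*<T_\psi$. Moreover $a,c>0$, so $h'<0$, and $h$ is positive before $T_\psi$ and negative after.
- If $\rho<0$, then $T_*<T_\phi$, and $h<0$ on $[T_*,+\infty)$.

Finally, suppose that $j$'s planned date $u$ is strictly earlier than $i$'s. Then $j$ drops out at $u$ exactly when $\tau_j\ge u$, and play after this exit contributes to (1) the amount
$$W(u)=\int_u^\infty e^{-rw}k(u,w)^+\,dw.$$
The function $W$ is continuous. Since $k(u,\cdot)$ is nonincreasing,
$$W(u)>0\iff u<T_\phi,\qquad\text{and}\qquad W(u)\le e^{-ru}f(u)^+/r. \tag{3}$$

### 3.2 The Observed Payoffs scenario

**Proof of Theorems 1 and 3.** By (1), the gain from the planned date $t$ against $u$ is
$$\pi(t,u)=A(t\wedge u)+W(u)\mathbf 1_{u<t},$$
where
$$A(t)=\int_0^t\Big(e^{-rv}f(v)+\lambda e^{-\lambda v}\int_v^\infty e^{-rw}h(w)^+dw\Big)dv.$$
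The two terms in $A$ account for play before and after a first payoff of $j$. In particular $A=\pi(\cdot,+\infty)$ is the gain in $\tilde{\mathcal P}$. Now
$$e^{(r+\lambda)t}A'(t)=e^{\lambda t}f(t)+\lambda\int_0^\infty e^{-rw}h(t+w)^+dw.$$
The first term is strictly decreasing or a positive constant, and the second is nonnegative and nonincreasing. So $A$ increases strictly up to a date $T_{**}\ge T_\phi$ and decreases strictly afterwards. If $\rho<0$, the second term vanishes from $T_*$ on, so $T_{**}=T_\phi$. If $\rho>0$, it is positive at $T_\phi$ and the first term tends to $-\infty$, so $T_\phi<T_{**}<+\infty$.

As $W$ vanishes from $T_{**}$ on,
$$\pi(t,u)\le A(T_{**}\wedge u)+W(u)=\pi(T_{**},u),$$
with equality if and only if
$$t\wedge u=T_{**}\wedge u\qquad\text{and}\qquad(u<t\ \text{ or }\ u\ge T_\phi). \tag{4}$$
Thus $T_{**}$ is a best reply to every strategy. A profile is an equilibrium if and only if the independent planned dates $t,u$ almost surely satisfy (4), both as written and with $t,u$ exchanged.

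The two equalities so obtained read $t\wedge T_{**}=t\wedge u=u\wedge T_{**}$. The outer terms are independent, so all three equal a constant $T$. If $T<T_{**}$, this means $t=u=T$, and the rest of (4) amounts to $T\ge T_\phi$. If $T=T_{**}$, it means that both dates are at least $T_{**}$ and, by independence, that one of them is almost surely $T_{**}$. The rest of (4) is then automatic. This gives both lists. ∎

### 3.3 The Observed Actions scenario

#### 3.3.1 Preliminaries

For a strategy $\sigma$ of player $j$, put
$$Y(t)=\sigma([t,+\infty]),\qquad Z(t)=\int_{[0,t)}(1-e^{-\lambda u})\,d\sigma(u).$$
As long as $i$ is active, $j$ is still there at $t$ if and only if his planned date $u$ satisfies $u\ge t$ or $\tau_j<u<t$. Therefore
$$D(t):=\mathbf E[\xi(t);\theta_j\ge t]=m(t)Y(t)+h(t)Z(t).$$
By (1), the gain from the planned date $t$ is
$$U(t)=\int_0^te^{-rw}D(w)\,dw+\int_{[0,t)}W\,d\sigma. \tag{5}$$
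So $U$ is left-continuous, including at $+\infty$, and $U(t+)-U(t)=W(t)\sigma(\{t\})$.

In an equilibrium $(\sigma_1,\sigma_2)$, write $D_i,U_i$ for these functions when $i$ faces $\sigma_j$. Let $v_i$ be $i$'s equilibrium gain and $S_i$ the support of $\sigma_i$. Then $U_i\le v_i$, with equality $\sigma_i$-almost everywhere. Consequently,
$$U_i=v_i\ \text{ at atoms of }\sigma_i\text{ and at points of }S_i\text{ where }U_i\text{ is continuous.} \tag{6}$$

**Lemma 1** *In every equilibrium, $\min(S_1\cup S_2)=T_*$.*

*Proof.* The gain in $\mathcal P$ is $M(t)=\int_0^te^{-rw}m(w)\,dw$, whose only maximizer is $T_*$. Since $D_i(w)=m(w)-\int_{[0,w)}k(u,w)\,d\sigma_j(u)$,
$$U_i(t)-M(t)=\int_{[0,t)}\Big(W(u)-\int_u^te^{-rw}k(u,w)\,dw\Big)d\sigma_j(u)\ge0.$$
Let $t_0=\min(S_1\cup S_2)$. Choose a player $i$ with an atom at $t_0$ if there is one, and otherwise any $i$ with $t_0\in S_i$. By (6), $M(t_0)=U_i(t_0)=v_i\ge U_i(T_*)\ge M(T_*)$. Hence $t_0=T_*$. ∎

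Both equilibria will have a density of the form $\alpha Y+\beta Z$, which corresponds to the linear system
$$Y'=-(\alpha Y+\beta Z),\qquad Z'=-(1-e^{-\lambda t})Y'. \tag{7}$$

**Lemma 2** *Let $\alpha,\beta\ge0$ be continuous on $I=[T_*,\bar T)$, and let $(Y,Z)$ solve (7) on $I$ with value $(1,0)$ at $T_*$. Up to and including the first zero of $Y$, or on all of $I$ if there is none,*
$$\delta(1-Y)\le Z\le1-Y\qquad\text{and}\qquad -Y'\ge\delta\min(\alpha,\beta).$$

*Proof.* Replace the first equation by $Y'=-|\alpha Y+\beta Z|$. The new system is globally Lipschitz in $(Y,Z)$, locally uniformly in $t$, so it has a solution on $I$ starting from $(1,0)$. For this solution $Y'\le0$, and the second equation gives $0\le\delta(1-Y)\le Z\le1-Y$. As long as $Y\ge0$, the absolute value has no effect, so this is the solution of (7). On that range $Y+Z\ge\delta$, which gives the last inequality. ∎

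Whenever $Y$ decreases to $0$ in this way, $-Y'$ is a probability density on the corresponding interval. There, the functions associated with the resulting strategy are $Y$ and $Z$.

#### 3.3.2 Proof of Theorem 2

Here $W=0$ and $f<0$ on $[T_*,+\infty)$. For any strategy $\sigma$, the product rule applied to $D=mY+hZ$ gives
$$dD=(m'Y+h'Z)\,dt-f\,d\sigma. \tag{8}$$

*Existence.* Apply Lemma 2 on $[T_*,+\infty)$ with the positive coefficients $\alpha=m'/f$ and $\beta=h'/f$. Then $(mY+hZ)'=m'Y+h'Z+fY'=0$, so $mY+hZ\equiv0$.

At a first zero of $Y$ one has $Z\ge\delta$, hence $h=0$, so this zero is $T_\psi$. Conversely, if $T_\psi$ is finite, then $m(T_\psi)<0$ forces $Y(T_\psi)=0$. If $T_\psi=+\infty$, then $b=0$, so $h\to0$ and $Y=-hZ/m\to0$. In all cases $-Y'$ is a continuous positive probability density on $[T_*,T_\psi]$. Let $\sigma_*$ be its distribution.

Against $\sigma_*$, one has $D=m>0$ before $T_*$, $D=0$ on $[T_*,T_\psi]$, and $D=hZ<0$ afterwards. By (5), $U$ is maximal on $[T_*,T_\psi]$, so $(\sigma_*,\sigma_*)$ is an equilibrium. By (2), the belief on this interval is $p_*$.

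*Uniqueness.* Consider first any equilibrium. By Lemma 1, the second integral in (5) vanishes, so $U_i$ is continuous and is maximal on $S_i$. At a finite $t\in S_i$, its one-sided derivatives give $D_i(t)\ge0\ge D_i(t+)$. But (8) gives $D_i(t+)-D_i(t)=-f(t)\sigma_j(\{t\})\ge0$. Hence
$$D_i(t)=D_i(t+)=0\quad\text{and}\quad\sigma_j(\{t\})=0\qquad\text{for every finite }t\in S_i. \tag{9}$$

Now let the equilibrium be $(\sigma,\sigma)$, with support $S$. By (9), $\sigma$ has no finite atom. Suppose that $t_1<t_2$ lie in $S$ and $\sigma((t_1,t_2))=0$. Then $D(t_1+)=0$, and $D'=m'Y+h'Z<0$ on $(t_1,t_2)$ because $Y>0$ there. So $U(t_2)<U(t_1)$, a contradiction.

Thus $S=[T_*,T]$ for some $T>T_*$, and $D=0$ on $[T_*,T)$. By (8), $\sigma$ has density $\alpha Y+\beta Z$ there, so its pair $(Y,Z)$ is the solution of (7) used above. Since $Y$ is positive before $T$, and vanishes at $T$ if $T$ is finite, $T=T_\psi$ and $\sigma=\sigma_*$. ∎

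#### 3.3.3 Proof of Theorem 4

Here $m$ and $h$ are negative after $T_*$. Any strategy carried by $[T_*,+\infty]$ has $Y+Z\ge\delta$, so against it
$$D<0\quad\text{on }(T_*,+\infty). \tag{10}$$
On $[T_*,T_\phi)$, take $\alpha=-e^{-rt}m/W$ and $\beta=-e^{-rt}h/W$. By (5), $U$ is constant on an open subinterval if and only if $W\,d\sigma=-e^{-rt}D\,dt$ there, that is, if and only if $(Y,Z)$ solves (7) there.

*Existence.* Apply Lemma 2, and suppose that $Y$ has no zero. Fix $t_1\in(T_*,T_\phi)$ and put $\eta=\min(-m(t_1),-h(t_1))>0$. By (3),
$$-Y'\ge\delta\eta r/f\quad\text{on }[t_1,T_\phi).$$
But $\int_{t_1}^{T_\phi}dt/f=+\infty$, since $f$ is smooth, bounded, and zero at $T_\phi$ when that date is finite. This contradicts $Y>0$.

So $Y$ has a first zero $\hat T\in(T_*,T_\phi)$. The density $-Y'$ is positive on $(T_*,\hat T]$ and defines a non-atomic strategy $\hat\sigma$ with support $[T_*,\hat T]$. Against it, $U$ increases before $T_*$, is constant on $[T_*,\hat T]$, and decreases afterwards by (10). Hence $(\hat\sigma,\hat\sigma)$ is an equilibrium.

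*Uniqueness.* Let $(\sigma_1,\sigma_2)$ be an equilibrium. By Lemma 1, (5) and (10), for $T_*\le t'<t\le+\infty$,
$$\sigma_j((t',t))=0\ \Longrightarrow\ U_i\text{ decreases strictly on }(t',t]\ \Longrightarrow\ U_i(t)<v_i. \tag{11}$$

*Step 1: each $U_i$ is continuous on $(T_*,+\infty]$.* Suppose that $U_i$ jumps at $t>T_*$. Then $t$ is an atom of $\sigma_j$, and $U_i(t)<U_i(t+)\le v_i$. By left-continuity, $U_i<v_i$ on some interval $(t',t)$, to which $\sigma_i$ therefore gives no mass. By (11) with the players exchanged, $U_j(t)<v_j$. This contradicts (6).

*Step 2: $S_1=S_2=[T_*,T]$ for some $T\in(T_*,T_\phi]$.* Let $\varepsilon_i=\sigma_i(\{T_*\})$. Since $W(T_*)>0$, if $\varepsilon_j>0$ then $U_i(T_*)<U_i(T_*+)\le v_i$, and so $\varepsilon_i=0$. One may thus assume $\varepsilon_1=0$. In particular $T:=\max(S_1\cup S_2)>T_*$.

By Step 1, (6) and (11), each point $t>T_*$ of $S_i$ is a limit of strictly smaller points of $S_j$. So the two supports agree above $T_*$, and their union has no gap. Both therefore equal $[T_*,T]$, and each $U_i$ is constant on $(T_*,T]$. As $U_i$ decreases strictly after $T_\phi$ by (3) and (10), $T\le T_\phi$.

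*Step 3: $\sigma_1=\sigma_2=\hat\sigma$.* By Step 2, the pair associated with $\sigma_i$ agrees on $(T_*,T)$ with the solution $(Y_i,Z_i)$ of (7) that starts from $(1-\varepsilon_i,\delta\varepsilon_i)$ at $T_*$. For $i=1$, this is the solution defining $\hat\sigma$. Since $Y_1>0$ before $T$, one gets $T\le\hat T<T_\phi$.

Hence $W(T)>0$, and Step 1 rules out atoms at $T$. So $Y_1(T)=Y_2(T)=0$, and $T=\hat T$. As $Z_1(T)\ge\delta$, the vector $(Y_2,Z_2)$ is a multiple of $(Y_1,Z_1)$ at $T$. By linearity of (7), it is the same multiple at $T_*$, where $Z_1=0$. Therefore $\varepsilon_2=0$, the two solutions coincide, and $\sigma_1=\sigma_2=\hat\sigma$. ∎

### 3.4 The encouragement effect

**Proof of the Corollary.** By (2), at a planned exit at date $t$, the belief minus $p_*$ has the sign of $f(t)$ under OP and of $D_i(t)$ under OA.

Under OP, a planned exit takes place at the earlier of the two planned dates. If $\rho<0$, this date is $T_\phi$, where $f=0$. If $\rho>0$, it exceeds $T_\phi$, so that $f<0$, except in the equilibrium $(T_\phi,T_\phi)$.

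Under OA with $\rho>0$, the claim is (9), which was proved for every equilibrium. With $\rho<0$, it follows from (10), because $\hat\sigma$ has no atom at $T_*$. ∎

## References

[1] D. Abreu and F. Gul (2000): Bargaining and Reputation, *Econometrica*, Vol. 68, 85-117.

[2] P. Bolton and C. Harris (1999): Strategic Experimentation, *Econometrica*, Vol. 67, 349-374.

[3] K. Hendricks, A. Weiss and C. Wilson (1988): The War of Attrition in Continuous Time with Complete Information, *International Economic Review*, Vol. 29, 663-680.

[4] G. Keller, S. Rady and M. Cripps (2005): Strategic Experimentation with Exponential Bandits, *Econometrica*, Vol. 73, 39-68.

[5] D. Kreps and R. Wilson (1982): Reputation and Imperfect Information, *Journal of Economic Theory*, Vol. 27, 253-279.

[6] P. Murto and J. Välimäki (2011): Learning and Information Aggregation in an Exit Game, *Review of Economic Studies*, Vol. 78, 1426-1461.

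[7] D. Rosenberg, A. Salomon and N. Vieille (2013): On Games of Strategic Experimentation, *Games and Economic Behavior*, Vol. 82, 31-51.

[8] A. Salomon, D. Rosenberg and N. Vieille: Correlated Bandit Games, extended abstract.
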